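# Burst-Token Contracts for Spectrum Reservation: Asymptotic Optimality among All Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A geo-location database reserves TV spectrum and resells it over $T$ access periods to white space devices (WSDs). Each WSD privately observes a scheduled demand and a sequence of demand bursts. Luo, Gao and Huang optimized reservation–fee menus for one WSD under two fixed risk-bearing schemes. We optimize over all dynamic, randomized mechanisms, for any number of WSDs sharing a reservation. We assume risk neutrality, finite means, independent scheduled demands, and bursts that are i.i.d. over time and independent of the scheduled demands.

We show that *burst-token contracts* earn within $O(T^{-1/2})$ per period of a benchmark that no mechanism exceeds. In the worst case, no mechanism approaches this benchmark faster. When the scheduled demands have increasing failure rates, the contract is explicit and truthful in dominant strategies. For one WSD, the best token profit lies between one and two times the best menu profit, and the factor two is tight. We also show that the earlier menus are not always optimal among menus. Under an increasing failure rate, we give the optimal menus for every burst distribution.

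**Index Terms:** TV White Space Networks, Spectrum Reservation, Contract Theory, Dynamic Mechanism Design

## I. Introduction

### A. Background and Motivations

A spectrum broker must buy before it knows what its customers need. Luo, Gao and Huang [1] modeled this problem for a TV white space database. They compared two schemes: the WSD pays for the spectrum it uses (DB-bearing-risk), or for all the spectrum reserved (WSD-bearing-risk).

Their Theorems 1 and 2 give a menu for each scheme. The scheduled demand is assumed to have an increasing failure rate (IFR), and the proofs treat chi-square and normal bursts. Their numerical comparison favors DB-bearing-risk.

### B. Market Model and Problem

Both schemes fix a linear usage price, serve every burst that fits in the reservation, and treat the access periods separately. The database need not accept these restrictions. We ask:

- *How much can the database earn with an arbitrary mechanism, and which contracts approach that profit?*

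Two features make the question difficult.

*(i) Two demand classes.* Scheduled demand is worth more than bursty demand. A WSD can understate the former and serve it with spectrum sold at the price of the latter.

*(ii) Repeated private information.* After one false report, the WSD can adapt all its later requests.

### C. Results and Contributions

A WSD that hides scheduled demand needs extra spectrum in every period. An honest WSD needs large amounts only in some periods. Token contracts use this difference by limiting how often the WSD may exceed its reported demand.

**Table I. Key results**

| Mechanisms | WSDs | Distributions | Result |
|---|---|---|---|
| Menus | one | IFR, any bursts | Exact optimum and ranking of the schemes (Theorem 1) |
| All | any number | any | Tokens are optimal up to $O(T^{-1/2})$ (Theorem 2) |
| All | any number | IFR, any bursts | Explicit benchmark, dominant strategies (Theorem 3) |
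| All | one | IFR, chi-square bursts | Gap $O(\log T/T)$ (Theorem 4a) |
| All | one | one example | Every mechanism is $\Omega(T^{-1/2})$ below the benchmark (Theorem 4b) |
| All | one | any | Tight factor two over menus (Theorem 5) |

All entries use the independence and finite-mean assumptions of Section III. Theorems 2 and 3 are the main results. We do not determine the exact optimum over all mechanisms at a fixed $T$.

Section II reviews earlier work, and Sections III and IV give the model and the integrated solution. Sections V and VI treat menus and token contracts. Section VII gives numerical values and Section VIII concludes. Proofs are in the Appendix.

## II. Related Work

The closest work is [1], which builds on the capacity reservation menus of Özer and Wei [2]. With a single demand class, Babich *et al.* [3] showed that buyback menus approach the first-best profit. We use their idea of raising the effective usage price to the retail price. With two classes, an information rent remains, and the tokens serve to reduce it. Lobel and Xiao [4] studied optimal long-term supply contracts with private demand information in an inventory model.

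We use Myerson's virtual surplus argument [5]. In sequential screening [6]–[8], comparison with a seller who observes the later shocks is due to Eső and Szentes [7]. Bergemann and Wang [9] derived optimal committed-spend contracts for one trading period and isoelastic utility, under conditions that make local incentive constraints sufficient. In our market, the observable-shock benchmark can be unattainable for every finite $T$. Ironing [5], [10], [11] handles irregular type distributions when the allocation is a scalar. Our allocation is a distribution of served bursts, so for irregular distributions we keep all downward constraints.

Linking decisions through quotas is due to Jackson and Sonnenschein [12]. Ball and Kattwinkel [13] gave finite-sample guarantees for quotas without transfers. We combine quotas with transfers to screen a persistent type, and truthful reporting is an exact equilibrium. Counting the periods of excess use also appears in burstable billing [14]. The logarithmic bound in Theorem 4(a) adapts a known analysis of online knapsack and multisecretary problems [15]–[17].

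## III. System Model

### A. System Overview

There are $N$ co-located WSDs and $T$ access periods. Before the first period, the database reserves $k$ units at unit cost $c$ per period. There is no later replenishment. In period $t$ it allocates $q_n^t\ge0$ to WSD $n$, with $\sum_n q_n^t\le k$.

A WSD earns $r$ per unit of scheduled demand $\xi$ served and $s$ per unit of bursty demand $\varepsilon$ served, where $r>s>c>0$. With $\Delta=r-s$, its revenue from $q$ units is

$$
\begin{aligned}
v(q,\xi,\varepsilon)&=r\min\{q,\xi\}+s\min\{(q-\xi)^+,\varepsilon\}\\
&=\Delta\min\{q,\xi\}+s\min\{q,\xi+\varepsilon\}.
\end{aligned}\tag{1}
$$

All parties are risk neutral, and profits are averaged over the $T$ periods. The minimum acceptable WSD profit is normalized to zero.

### B. Demand Stochasticity and Information Asymmetry

All demands are nonnegative and have finite means. The scheduled demands $\xi_n\in\Theta_n$ are independent, with distribution functions $F_n$. The burst vectors $\varepsilon^t=(\varepsilon_n^t)_n$ are i.i.d. over $t$ and independent of $\xi=(\xi_n)_n$. Their components may be correlated.

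WSD $n$ privately learns its *type* $\xi_n$ at the outset and $\varepsilon_n^t$ at the start of period $t$. The distributions are public. When $N=1$, we drop the index and write $G$ for the distribution function of $\varepsilon$.

We call $F_n$ *IFR* if $\Theta_n$ is an interval, $F_n$ has a density $f_n>0$ on it, and $h_n=(1-F_n)/f_n$ is nonincreasing. The lower end of $\Theta_n$ is $\underline\xi_n$. IFR is assumed only where stated.

### C. Mechanisms and Risk-Bearing Schemes

**Definition 1 (Feasible Mechanism).** A mechanism is any game of messages, possibly randomized, to which the database commits. It determines $k$ before any burst is observed, $q^t$ in period $t$, and the payments. Together with a strategy profile under which $k$ and the payments are integrable, it is *feasible* if:

- *Incentive compatibility (IC):* no type of any WSD can raise its expected profit by changing strategy.
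- *Individual rationality (IR):* every type has nonnegative expected profit.

Let $V_T$ be the supremum of the expected database profit over feasible mechanisms.

For $N=1$, a *menu with usage price* $w\in[0,s]$ consists of items $\langle k(\xi),p(\xi)\rangle$. Type $\xi$ earns $u_w(k,\xi)-p$ from the item $\langle k,p\rangle$, where

$$u_w(k,\xi)=\Delta\min\{k,\xi\}+(s-w)\,\mathbb E\min\{k,\xi+\varepsilon\}.$$

This is the DB-bearing-risk scheme of [1]. WSD-bearing-risk is the case $w=0$, since its wholesale charge on $k$ can be included in $p$. Let $M_w$ be the supremum of the database profit over feasible menus.

## IV. Integrated Spectrum Reservation Solution

Let $N=1$. Reserving $k=\xi+z$ with *headroom* $z\ge0$ gives network profit $(r-c)\xi+B(z)$, where

$$B(z)=s\,\mathbb E\min\{\varepsilon,z\}-cz.$$

Reserving $k<\xi$ gives only $(r-c)k$. The function $B$ is concave, and its smallest maximizer is

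$$z^\circ=\min\{z\ge0:G(z)\ge1-c/s\}.$$

We write $B^\circ=B(z^\circ)$.

## V. Decentralized Spectrum Reservation – Menus

### A. Optimality

Define $\rho_w(z)=\Delta+(s-w)\Pr(\varepsilon<z)$ for $z>0$, and $\rho_w(z)=0$ for $z\le0$.

**Theorem 1.** *Let $N=1$, let $F$ be IFR, and let $G$ be arbitrary. Let $z_w(\xi)$ be the smallest maximizer of $B(z)-h(\xi)\rho_w(z)$ over $z\ge0$. Then the menu*

$$k(\xi)=\xi+z_w(\xi),\qquad p(\xi)=u_w(k(\xi),\xi)-\int_{\underline\xi}^{\xi}\rho_w(z_w(y))\,dy$$

*is optimal, and*

$$M_w=(r-c)\mathbb E\xi+\mathbb E\max_{z\ge0}\,[B(z)-h(\xi)\rho_w(z)].$$

*The profit $M_w$ is nondecreasing in $w$. So are the reservation and the network profit of every type under this menu.*

Thus DB-bearing-risk is weakly better than WSD-bearing-risk for both the database and the network, whatever the burst distribution.

### B. Observation

The menus in [1, Theorems 1 and 2] solve a first-order condition and leave a rent of at least $\Delta(\xi-\underline\xi)$. They miss the jump of $\rho_w$ at zero: the envelope formula in [1, Proposition 4] need not hold where $k(\xi)=\xi$.

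For example, take $r=1$, $s=0.8$ and $c=0.2$. Let $\xi$ be uniform on $[0,200]$, and let $\varepsilon$ be chi-square with 30 degrees of freedom. Since $B^\circ\le(s-c)\mathbb E\varepsilon=18$, those menus earn at most $80+18-20=78$. The menu $k(\xi)=\xi$, $p(\xi)=(r-w)\xi$ is feasible and earns $80$. Theorem 1 therefore corrects those theorems as well as extending them.

## VI. Decentralized Spectrum Reservation – Token Contracts

### A. Contract Design

A *burst-token contract* proceeds as follows.

1. The WSDs simultaneously report types $\hat\xi_n\in\Theta_n$. From these reports the database chooses, possibly at random, a headroom $z$ and $T$ tokens for each WSD, of sizes $\theta_{n,1},\dots,\theta_{n,T}\ge0$. It reserves $\sum_n\hat\xi_n+z$.
2. In each period, every WSD reports its burst. The database spends one unused token of each WSD and grants it an extra amount $e_n^t\ge0$. This amount is at most the token size and at most the reported burst, and $\sum_ne_n^t\le z$.
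3. WSD $n$ receives $\hat\xi_n+e_n^t$ units and pays $r\hat\xi_n+se_n^t-R_n(\hat\xi)$ for the period. The function $R_n$ is its *rebate*.

By (1), a truthful WSD earns exactly $R_n$ in every period. The database therefore bears all the burst risk. Let $V_T^{\rm tok}$ be the supremum of the database profit over token contracts that are feasible with truthful reporting.

### B. Feasibility

We compare every mechanism with a one-period program.

**Definition 2 (Plan).** A plan has three parts:

- a randomized rule that chooses $z\ge0$ from $\xi$;
- a randomized rule that chooses $x=(x_n)_n$ from $(\xi,z,\varepsilon)$, with $0\le x_n\le\varepsilon_n$ and $\sum_nx_n\le z$, where $\varepsilon$ is a burst vector independent of $(\xi,z)$;
- rent functions $U_n:\Theta_n\to[0,\infty)$ such that, for all $a<b$ in $\Theta_n$,

$$U_n(b)-U_n(a)\ge\Delta\,\mathbb E[\min\{x_n,b-a\}\mid\xi_n=a].\tag{2}$$

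The value of the plan is

$$(r-c)\sum_n\mathbb E\xi_n+\mathbb E\Big[s\sum_nx_n-cz\Big]-\sum_n\mathbb EU_n(\xi_n).\tag{3}$$

The *benchmark* $V^*$ is the supremum of (3). It does not depend on $T$.

**Proposition 1 (Necessary Condition for Feasibility).** *Every feasible mechanism induces a plan whose rents are the WSDs' expected profits and whose value is at least the database profit.*

For a token contract, put $\tau_n(\delta)=\frac1T\sum_j\min\{\theta_{n,j},\delta\}$.

**Proposition 2 (Sufficient Conditions for Feasibility).** *Fix the rules in Steps 1 and 2.*

*(i) Suppose that functions $U_n\ge0$ satisfy*

$$U_n(b)-U_n(a)\ge\Delta\,\mathbb E[\tau_n(b-a)\mid\xi_n=a]\qquad(a<b),$$

*where the expectation is under truthful reports. Then some rebates $0\le R_n(\xi_n)\le U_n(\xi_n)$ make the contract feasible with truthful reporting.*

*(ii) Suppose that the tokens are deterministic functions of the reports, that $R_n\ge0$, and that*

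$$\Delta\tau_n(b-a)\le R_n(b,\xi_{-n})-R_n(a,\xi_{-n})\le\Delta(b-a)$$

*for all $a<b$ and $\xi_{-n}$, with $\tau_n$ evaluated at $(a,\xi_{-n})$. Then truthful reporting is a dominant strategy and the contract is feasible.*

### C. Optimality

To carry out a plan, we match the amounts $x^t$ that it prescribes to tokens. The *best-fit rule* spends the smallest unused token of size at least $x^t$. If there is none, it spends the largest unused token. It grants $e^t$, the minimum of $x^t$ and the size of that token.

**Lemma 1.** *Let $x^1,\dots,x^T$ be i.i.d. in $[0,K]$, with $H(y)=\Pr(x^1>y)$. Set*

$$\theta_j=\inf\{y\ge0:H(y)<j/T\},\qquad j=1,\dots,T.$$

*At most $TH(0)$ of these tokens are nonzero, and $\frac1T\sum_j\min\{\theta_j,\delta\}\le\mathbb E\min\{x^1,\delta\}$ for all $\delta\ge0$. Under the best-fit rule,*

$$\frac1T\,\mathbb E\sum_t(x^t-e^t)\le\frac{3K}{\sqrt T}.$$

Let $\bar\varepsilon_n\le\infty$ be the essential supremum of $\varepsilon_n$, and define the finite constant

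$$C=3s\sum_n\min\Big\{\bar\varepsilon_n,\ \frac sc\sum_m\mathbb E\varepsilon_m\Big\}.$$

**Theorem 2.** *For all $N$, all $T$, and all distributions allowed in Section III,*

$$V^*-\frac{C}{\sqrt T}\ \le\ V_T^{\rm tok}\ \le\ V_T\ \le\ V^*.$$

Under IFR we can solve the program. For $S\subseteq\{1,\dots,N\}$ and $\lambda\in[0,\infty)^N$, write $\varepsilon_S=\sum_{n\in S}\varepsilon_n$ and $\lambda_S=\sum_{n\in S}\lambda_n$. Define

$$\Phi(\lambda)=\max_{z\ge0}\Big\{\mathbb E\max_S\big[s\min\{z,\varepsilon_S\}-\lambda_S\big]-cz\Big\}.\tag{4}$$

**Theorem 3.** *Suppose that every $F_n$ is IFR, and put $\lambda_n=\Delta h_n(\xi_n)$. Then*

$$V^*=(r-c)\sum_n\mathbb E\xi_n+\mathbb E\,\Phi(\lambda).$$

*An optimal plan uses a maximizing $z$ in (4) and serves the bursts of a maximizing set $S$. A token contract built from this plan is truthful in dominant strategies and earns at least $V^*-C/\sqrt T$.*

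*For $N=1$,*

$$\Phi(\lambda)=\big(B^\circ-\mathbb E_\varepsilon\min\{s\varepsilon,\lambda\}\big)^+.\tag{5}$$

*Types with $\Phi(\lambda)=0$ get no headroom. The other types get $z=z^\circ$, and the plan gives them $x=\min\{\varepsilon,z^\circ\}\mathbf 1\{s\varepsilon>\lambda\}$.*

A single WSD thus receives either no headroom or exactly the integrated amount. The database reduces rents by declining small bursts. In [1], it does so by shrinking the reservation of every type below the highest.

### D. Convergence Rate

**Theorem 4.** *Let $N=1$.*

*(a) Suppose that $F$ is IFR and that $G$ has a density $g$ with $G\le Lg$ on $(0,z^\circ)$. Every chi-square distribution satisfies this for some $L$. Then a token contract that is truthful in dominant strategies earns at least*

$$V^*-\frac{s\,\big(z^\circ+\max\{z^\circ,2L\}\ln T\big)}{T}.$$

*(b) Let $r=1$, $s=0.8$ and $c=0.2$. Let $\xi$ be exponential with mean one, and let $\varepsilon$ be uniform on $\{0,1\}$. Then, for every $T$,*

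$$V_T\le V^*-\frac1{50\sqrt T}.$$

### E. Comparison

**Theorem 5.** *For $N=1$, all $F$, $G$ and $T$, and all $w\in[0,s]$,*

$$M_w\le V_T^{\rm tok}\le V_T\le2M_w.$$

*For every $\alpha<2$, there is an instance with IFR $F$ in which $V_T^{\rm tok}>\alpha M_w$ for all $w\in[0,s]$ and all large $T$.*

## VII. Numerical Results

We use the prices of [1]: $r=1$, $s=0.8$, $c=0.2$ and wholesale price $0.5$. Let $\xi$ and $\varepsilon$ be exponential with means $\mu$ and $1$. Then $h=\mu$ and $B^\circ=0.6-0.2\ln4$, so

$$V^*=0.8\mu+\big(B^\circ-0.8[1-\exp(-\mu/4)]\big)^+.$$

Put $\kappa=0.8-\mu(0.8-w)$. For $\kappa>0.2$, the first-order menu of [1] earns $0.6\mu+\kappa-0.2-0.2\ln(5\kappa)$. Table II evaluates these formulas and Theorem 1.

**Table II. Database profit**

| $\mu$ | [1], WSD risk | [1], DB risk | $M_0$ | $M_{0.5}$ | $V^*$ |
|---|---|---|---|---|---|
| 0.25 | 0.330 | 0.417 | 0.330 | 0.417 | 0.474 |
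| 0.5 | 0.361 | 0.514 | 0.400 | 0.514 | 0.629 |
| 1 | no root | 0.717 | 0.800 | 0.800 | 0.946 |

The limiting token profit exceeds that of the DB-bearing-risk menu of [1] by about 14%, 22% and 32%.

## VIII. Conclusion

Under the assumptions of Section III, token contracts are asymptotically optimal among all mechanisms. They leave the whole burst risk with the database, which extends the main conclusion of [1] beyond a comparison of two schemes.

As in [1], IC is a weak inequality. In particular, a WSD that reports its type truthfully loses nothing by understating a burst. The exact value of $V_T$ remains open, as does the need for the logarithm in Theorem 4(a).

## Appendix

We use the following standard fact. Let $F$ be IFR. If $U\ge0$ is nondecreasing and $U'\ge\varphi\ge0$ almost everywhere, then $U(\xi)\ge\int_{\underline\xi}^\xi\varphi$. By Fubini's theorem,

$$\mathbb EU(\xi)\ge\mathbb E[h(\xi)\varphi(\xi)],\tag{6}$$

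with equality when $U(\xi)=\int_{\underline\xi}^\xi\varphi$.

### A. Proof for Theorem 1

The function $\rho_w$ is nondecreasing and left-continuous, and

$$u_w(k,b)-u_w(k,a)=\int_a^b\rho_w(k-y)\,dy.\tag{7}$$

Let $U$ be the WSD profit in a feasible menu. By IC and (7), $U$ is nondecreasing and $U'(\xi)\ge\rho_w(k(\xi)-\xi)$ almost everywhere. With $z=(k(\xi)-\xi)^+$, the network profit is at most $(r-c)\xi+B(z)$. By (6), the stated expression is an upper bound on $M_w$.

The function $B-h\rho_w$ is upper semicontinuous and tends to $-\infty$, so it has a smallest maximizer. Adding a nondecreasing function to an objective cannot lower its smallest maximizer, because every smaller point remains strictly worse. Hence $z_w(\xi)$ is nondecreasing in $\xi$ and in $w$, and is at most $z^\circ$.

For the stated menu, $U(\xi)=\int_{\underline\xi}^\xi\rho_w(z_w(y))\,dy\ge0$. By (7), type $\xi$ loses

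$$\int_a^\xi\big[\rho_w(k(y)-y)-\rho_w(k(a)-y)\big]\,dy\tag{8}$$

by choosing item $a$. This is nonnegative for both $a<\xi$ and $a>\xi$, since $k$ is nondecreasing. The menu is therefore feasible, and it attains the upper bound by the equality case of (6).

Finally, $\rho_w$ is nonincreasing in $w$, so $M_w$ is nondecreasing. The network profit is nondecreasing in $w$ because $B$ is nondecreasing on $[0,z^\circ]$. ∎

### B. Proof for Proposition 1

Choose a period uniformly at random, and let $q$ and $\varepsilon$ be its allocation and burst vector. Put

$$z=\Big(k-\sum_n\xi_n\Big)^+,\qquad y_n=\min\{(q_n-\xi_n)^+,\varepsilon_n\}.$$

Obtain $x$ by scaling $y$ down, if necessary, so that $\sum x_n=\min\{z,\sum y_n\}$. Since $k$ is chosen before the bursts, $\varepsilon$ is independent of $(\xi,z)$. The conditional laws of $z$ and $x$ give the two rules of a plan. Let $U_n(a)\ge0$ be the expected profit of type $a$.

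A type $b>a$ can follow the strategy of type $a$. By independence, this reproduces type $a$'s joint law of allocations, payments and bursts. By (1),

$$v(q_n,b,\varepsilon_n)-v(q_n,a,\varepsilon_n)\ge\Delta\min\{(q_n-a)^+,b-a\}.$$

Type $a$ has $x_n\le(q_n-a)^+$, so IC gives (2).

Next put $m=\sum(\xi_n-q_n)^+$ and $d=(\sum\xi_n-k)^+$. Then $m\ge d$ and $k=\sum\xi_n+z-d$. The capacity constraint gives $\sum y_n\le z+m-d$, and hence $\sum y_n\le\sum x_n+m-d$. The network profit is therefore

$$
\begin{aligned}
r\sum\xi_n-rm+s\sum y_n-ck\ \le\ &(r-c)\sum\xi_n+s\sum x_n-cz\\
&-\Delta m-(s-c)d.
\end{aligned}
$$

Drop the last two terms, take expectations and subtract the rents. This bounds the database profit by (3). ∎

### C. Proof for Proposition 2

We omit the index $n$. Suppose that type $b$ reports $a$ and is granted $e$ in some period. By (1), $v(q,b,\varepsilon)\le\Delta\min\{q,b\}+sq$. Its profit in that period is thus at most $R+\Delta\min\{e,b-a\}$, where $R$ is the rebate for report $a$.

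Each token is spent once. So for all bursts and all later reports, the average profit is at most

$$
\begin{cases}
R+\Delta\tau(b-a),&a\le b,\\
R-\Delta(a-b),&a>b.
\end{cases}\tag{9}
$$

Truthful reporting earns exactly the rebate for report $b$, whatever the other WSDs do. Part (ii) follows from (9).

For (i), let $m_a(\delta)=\mathbb E[\tau(\delta)\mid\xi_n=a]$. This function is 1-Lipschitz, with $m_a(0)=0$. Define

$$R(b)=\inf\{U(y)+\Delta(b-y):y\in\Theta,\ y\le b\}.$$

Then $0\le R\le U$, and $R(b)-R(a)\le\Delta(b-a)$ for $a<b$. For a lower bound, consider the terms of the infimum. If $y\le a$, then

$$U(y)+\Delta(b-y)\ge R(a)+\Delta(b-a)\ge R(a)+\Delta m_a(b-a).$$

If $a<y\le b$, then

$$U(y)+\Delta(b-y)\ge U(a)+\Delta[m_a(y-a)+b-y]\ge R(a)+\Delta m_a(b-a).$$

Hence $\Delta m_a(b-a)\le R(b)-R(a)\le\Delta(b-a)$. Taking expectations in (9) gives IC, and $R\ge0$ gives IR. ∎

### D. Proof for Lemma 1

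If $\theta_j>y$, then $j\le TH(y)$. If $j<TH(y)$, then $\theta_j>y$ by right-continuity of $H$. Thus, for $y\ge0$,

$$TH(y)-1\le\#\{j:\theta_j>y\}\le TH(y).\tag{10}$$

The first two claims follow by evaluating the upper bound at $y=0$ and by integrating it over $[0,\delta]$.

Define

$$D=\sup_{y\ge0}\big[\#\{t:x^t>y\}-\#\{j:\theta_j>y\}\big]\ge0.$$

Fix $y$, and call period $t$ *short* if $e^t\le y<x^t$. We claim that at most $D$ periods are short.

Let $t_0$ be the first short period. The token spent then is the largest unused one, and has some size $y'\le y$. Every token larger than $y'$ was spent before $t_0$, while a token of size $y'$ was available. By the best-fit rule, each was spent in a period with $x^t>y'$. Therefore

$$\#\{t<t_0:x^t>y'\}\ge\#\{j:\theta_j>y'\}.$$

Every short period has $t\ge t_0$ and $x^t>y'$, which proves the claim. Integrating over $y\in[0,K]$ gives $\sum_t(x^t-e^t)\le KD$.

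Let $\hat H$ be the empirical tail of $x^1,\dots,x^T$. The Dvoretzky–Kiefer–Wolfowitz inequality [18] states that, for i.i.d. samples from any distribution and all $u>0$,

$$\Pr\big(\sup_y|\hat H(y)-H(y)|>u\big)\le2\exp(-2Tu^2).$$

By (10), $D\le1+T\sup|\hat H-H|$. Hence $\mathbb ED\le1+\sqrt{\pi T/2}\le3\sqrt T$. ∎

### E. Proof for Theorem 2

Proposition 1 gives $V_T\le V^*$, and $V_T^{\rm tok}\le V_T$ holds by definition.

The plan with $z$, $x$ and the rents all zero has value $(r-c)\sum\mathbb E\xi_n$. It suffices to consider plans of at least this value. By (3), they satisfy $\mathbb Ez\le(s/c)\sum\mathbb E\varepsilon_n$.

Given such a plan and reports $\hat\xi$, draw $z$ from the plan. Give WSD $n$ the tokens of Lemma 1 for the conditional law of $x_n$ given $(\hat\xi,z)$. In each period, draw $x^t$ from the plan, using the reported bursts and fresh randomness. Apply the best-fit rule to each WSD. Since $e_n^t\le x_n^t$, the requirements of Step 2 hold.

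Lemma 1 and (2) give the hypothesis of Proposition 2(i). The contract is therefore feasible with rebates no larger than the plan's rents. Its profit is at least the value of the plan minus

$$\frac sT\sum_n\mathbb E\sum_t(x_n^t-e_n^t).$$

Given $(\xi,z)$, the amounts $x_n^t$ are i.i.d. over $t$ and almost surely at most $\min\{z,\bar\varepsilon_n\}$. By Lemma 1, the loss is at most

$$\frac{3s}{\sqrt T}\sum_n\mathbb E\min\{z,\bar\varepsilon_n\}\le\frac C{\sqrt T}.$$

Take the supremum over plans. ∎

### F. Proof for Theorem 3

*Upper bound.* By (2), $U_n$ is nondecreasing. Dividing (2) by $b-a$ and letting $b\downarrow a$ gives $U_n'(a)\ge\Delta\Pr(x_n>0\mid\xi_n=a)$ almost everywhere. By (6),

$$\mathbb EU_n\ge\mathbb E[\lambda_n\mathbf 1\{x_n>0\}].$$

For $S=\{n:x_n>0\}$, we have $\sum x_n\le\min\{z,\varepsilon_S\}$. Since $\varepsilon$ is independent of $(\xi,z)$, the value (3) is at most the stated formula.

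*Attainment.* The objective in (4) is continuous in $z$ and tends to $-\infty$. For each $\lambda$, take its smallest maximizer $z$. For each $\varepsilon$, take a maximizing set $S$ of least size, breaking remaining ties by a fixed order. Divide $\min\{z,\varepsilon_S\}$ among the members of $S$ in proportion to their bursts.

Let $\pi_n(\lambda)=\Pr(n\in S)$. Suppose that $\lambda$ and $\lambda'$ differ only in coordinate $n$. Each chosen rule $(z,S(\cdot))$ is at least as good as the other at its own parameter. Adding the two inequalities gives

$$(\lambda_n-\lambda_n')\big(\pi_n(\lambda)-\pi_n(\lambda')\big)\le0.$$

By IFR, $\pi_n$ is therefore nondecreasing in $\xi_n$ when viewed as a function of $\xi$. Set

$$R_n(\xi)=\Delta\int_{\underline\xi_n}^{\xi_n}\pi_n(y,\xi_{-n})\,dy.$$

For $a<b$, this gives

$$\Delta(b-a)\pi_n(a,\xi_{-n})\le R_n(b,\xi_{-n})-R_n(a,\xi_{-n})\le\Delta(b-a).\tag{11}$$

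The rents $U_n(a)=\mathbb E R_n(a,\xi_{-n})$ satisfy (2), because $\min\{x_n,b-a\}\le(b-a)\mathbf 1\{n\in S\}$. By the equality case of (6), $\mathbb EU_n=\mathbb E[\lambda_n\pi_n]$. The plan therefore attains the formula.

*Implementation.* Use the tokens and spending rule of Appendix E, with the rebates $R_n$. At most $T\pi_n$ tokens of WSD $n$ are nonzero, so $\tau_n(\delta)\le\pi_n\delta$. By (11) and Proposition 2(ii), truthful reporting is dominant. The loss bound of Appendix E is unchanged.

*One WSD.* Consider $sz\ge\lambda$ and $sz<\lambda$ separately. In both cases,

$$\mathbb E(s\min\{z,\varepsilon\}-\lambda)^+-cz=\max\big\{B(z)-\mathbb E\min\{s\varepsilon,\lambda\},\,-cz\big\}.$$

Maximizing over $z$ gives (5). The smallest maximizer is $0$ if $\Phi(\lambda)=0$, and $z^\circ$ otherwise. In the latter case $sz^\circ>\lambda$, so a burst is served exactly when $s\varepsilon>\lambda$. ∎

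### G. Proof for Theorem 4(a)

For a chi-square distribution with $\nu$ degrees of freedom, $G(y)/g(y)\le(2y/\nu)\exp(y/2)$. This is bounded on $(0,z^\circ)$, so a constant $L$ exists.

Keep the headroom and rebates of Theorem 3. Give a type with service probability $\pi$ exactly $\lfloor T\pi\rfloor$ tokens of size $z^\circ$, and let its other tokens be zero. Then $\tau(\delta)\le\pi\delta$, so Proposition 2(ii) applies.

With $i$ periods and $m\le i$ nonzero tokens left, grant $\min\{\varepsilon,z^\circ\}$ if $G(\varepsilon)>1-m/i$ or $m=i$. Otherwise spend a zero token.

Put $Q(u)=\min\{z^\circ,G^{-1}(1-u)\}$ for $0<u<1$, with $Q(0)=z^\circ$ and $Q(1)=0$. Let $J(u)=\int_0^uQ$. The rule spends a nonzero token with probability $m/i$ and grants $J(m/i)$ in expectation. The plan has $\mathbb Ex=J(\pi)$. Integrating $g/G\ge1/L$ gives

$$Q(u)-Q(u')\le L\ln\frac{1-u}{1-u'}\qquad(0\le u<u'<1).\tag{12}$$

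Let $W_i(m)$ be the expected total of the remaining grants, and let $d_i=\max_m[iJ(m/i)-W_i(m)]$. The bracket is zero for $m\in\{0,i\}$, so $d_1=0$ and $d_i\ge0$. For $0<m<i$, put

$$u=\frac mi,\qquad u_-=\frac{m-1}{i-1},\qquad u_+=\frac m{i-1}.$$

Then $u-u_-=(1-u)/(i-1)$ and $u_+-u=u/(i-1)$. We also have

$$W_i(m)=J(u)+uW_{i-1}(m-1)+(1-u)W_{i-1}(m).$$

Since $Q$ is nonincreasing,

$$
\begin{aligned}
iJ(u)-W_i(m)&\le d_{i-1}+(i-1)\big[J(u)-uJ(u_-)-(1-u)J(u_+)\big]\\
&\le d_{i-1}+u(1-u)\big[Q(u_-)-Q(u_+)\big].
\end{aligned}
$$

If $m=i-1$, the last term is at most $z^\circ/i$. Otherwise (12) bounds it by

$$\frac{i-m}{i}\cdot\frac{L}{i-m-1}\le\frac{2L}{i}.$$

Thus $d_T\le\max\{z^\circ,2L\}\ln T$. Also $J(\pi)-J(\lfloor T\pi\rfloor/T)\le z^\circ/T$. The loss relative to the plan is at most $s(z^\circ+d_T)/T$. ∎

### H. Proof for Theorem 4(b)

Here $\Delta=0.2$, $h=1$ and $B^\circ=0.2$. By Theorem 3, $V^*=0.9$. Fix a feasible mechanism with expected WSD profit $U$. For type $a$, put

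$$x^t=\min\{(q^t-a)^+,\varepsilon^t\},\qquad X=\frac1T\sum_tx^t,\qquad Y=\frac1T\sum_t\varepsilon^t.$$

Let $\ell(a)=\mathbb E[Y-X\mid\xi=a]\ge0$. At a uniformly random period, $x^t$ is the amount $x$ of the plan in Appendix B.

*Local deviations.* Since $x^t\le1$, the first step of Appendix F gives $U'\ge0.2(\frac12-\ell)$ almost everywhere. Hence

$$A(a)=U(a)-0.2\int_0^a\big(\tfrac12-\ell(y)\big)\,dy$$

is nonnegative and nondecreasing. By Fubini's theorem, $\mathbb EU=\mathbb EA+0.2(\frac12-\mathbb E\ell)$.

We have $x^t\le z\varepsilon^t$, with $z$ independent of $\varepsilon^t$, so $\mathbb Ez\ge2\mathbb EX$. By Proposition 1, the database profit is at most

$$0.8+0.4\,\mathbb EX-\mathbb EU=0.9-0.2\,\mathbb E\ell-\mathbb EA.\tag{13}$$

*A correlation inequality.* Fix $a$, and let $\sigma$ be uniform on $\{0,1\}^T$. Given that the burst sequence is $\sigma$, let $\psi(\sigma)$ be type $a$'s expected profit and $\chi(\sigma)$ its expected value of $X$. Put

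$$\Lambda(\sigma)=1+\operatorname{sign}\Big(\sum_t\sigma_t-T/2\Big).$$

This function is nondecreasing, takes values in $[0,2]$, and has mean one.

Let $\psi_t=\mathbb E[\psi\mid\sigma_1,\dots,\sigma_t]$, and define $\Lambda_t$ likewise. After observing bursts $(\sigma_{<t},1)$, type $a$ could continue as if the last burst were $0$. Since $v$ is nondecreasing in $\varepsilon$, it would earn at least $\psi_t(\sigma_{<t},0)$ on this event. The event has positive probability, so IC gives $\psi_t(\sigma_{<t},1)\ge\psi_t(\sigma_{<t},0)$.

Thus $\psi_t-\psi_{t-1}$ and $\Lambda_t-\Lambda_{t-1}$ are both nonnegative multiples of $\sigma_t-\frac12$. By orthogonality of martingale differences,

$$\mathbb E[\Lambda\psi]-U(a)=\sum_t\mathbb E[(\psi_t-\psi_{t-1})(\Lambda_t-\Lambda_{t-1})]\ge0.$$

*A nonlocal deviation.* Let type $a+1$ privately draw $\sigma$ with probability $2^{-T}\Lambda(\sigma)$, and act as type $a$ with bursts $\sigma$. Whatever its actual bursts, $a+1+\varepsilon^t\ge a+\sigma_t$. By (1), its revenue in period $t$ exceeds that of the simulated type by at least $0.2x^t$. Therefore

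$$U(a+1)\ge\mathbb E[\Lambda\psi]+0.2\,\mathbb E[\Lambda\chi].$$

Put $\gamma=\mathbb E|Y-\frac12|$. Then $\mathbb E[\Lambda Y]=\frac12+\gamma$ and $\mathbb E[\Lambda(Y-\chi)]\le2\ell(a)$. It follows that

$$A(a+1)\ge A(a+1)-A(a)\ge U(a+1)-U(a)-0.1\ge0.2\big(\gamma-2\ell(a)\big).$$

Since $\xi$ is exponential and $A\ge0$, we have $\mathbb EA(\xi)\ge\exp(-1)\,\mathbb EA(\xi+1)$. By (13), the database profit falls short of $V^*$ by at least

$$0.2\big(1-2\exp(-1)\big)\mathbb E\ell+0.2\exp(-1)\gamma\ \ge\ 0.2\exp(-1)\gamma.$$

Finally, $Z=2T(Y-\frac12)$ is a sum of $T$ independent uniform signs, so $\mathbb EZ^2=T$ and $\mathbb EZ^4\le3T^2$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\sqrt{T/3}$. Hence $\gamma\ge(12T)^{-1/2}$. The claim follows because $0.2\exp(-1)/\sqrt{12}>1/50$. ∎

### I. Proof for Theorem 5

*Tokens match every menu.* Take a feasible menu with WSD profit $U$, and put $z(\xi)=(k(\xi)-\xi)^+$. By IC and (7),

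$$U(b)-U(a)\ge\Delta\min\{z(a),b-a\}\qquad(a<b).$$

Use headroom $z$, issue $T$ tokens of size $z$, and always grant $\min\{\varepsilon,z\}$. By Proposition 2(i), this contract is feasible with rebates at most $U$. Its network profit $(r-c)\xi+B(z)$ is at least that of the menu. Hence $M_w\le V_T^{\rm tok}$.

*The factor two.* For a constant $z\ge0$, consider the menu $k(\xi)=\xi+z$ with WSD profit $\rho_w(z)\xi$. By (8), it is feasible on all of $[0,\infty)$, and hence for every $F$. It earns

$$\big(r-c-\rho_w(z)\big)\mathbb E\xi+B(z).$$

Since $\Pr(\varepsilon<z^\circ)\le1-c/s$, we have $\rho_w(z^\circ)\le r-c$. Taking $z=0$ and $z=z^\circ$ gives $M_w\ge\max\{(r-c)\mathbb E\xi,B^\circ\}$. By Theorem 2 and (3),

$$V_T\le V^*\le(r-c)\mathbb E\xi+B^\circ\le2M_w.$$

*Tightness.* For $0<\eta<1$, take $s=1$, $c=\eta/2$ and $r=1+1/\eta$. Let $\xi$ be exponential with mean one. Let $\varepsilon=2/\eta^2$ with probability $\eta$, and $\varepsilon=0$ otherwise.

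Then $h=1$ and $B^\circ=1/\eta=\Delta$. Theorem 1 gives $M_w=r-c$ for every $w\in[0,s]$. Theorem 3 gives $V^*=r-c+1/\eta-1$. Thus $V^*/M_w\to2$ as $\eta\to0$. For each fixed $\eta$, Theorem 2 gives $V_T^{\rm tok}\to V^*$ as $T\to\infty$. ∎
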